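\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\HH}{\mathbb H}
\newcommand{\cT}{\mathcal T}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{\bf Near-Tight Round Lower Bounds for Nonconvex-Strongly-Concave\\
Minimax Optimization with Subquadratic Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

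\begin{abstract}
Zhang, Yang, Guzm\'an, Kiyavash and He proved that linear-span methods need
$\Omega(\cT)$ gradients, where $\cT=\sqrt\kappa\,\Delta L\epsilon^{-2}$, to find an
$\epsilon$-stationary point of a \emph{nonconvex-strongly-concave (NC-SC)} minimax
problem. Their Catalyst scheme nearly attains this rate. We show that the rate persists
when the oracle is removed and the algorithm sees the data. Our instances are least-squares
problems in $N$ variables with a public separable penalty, which can be a suitable
rescaling of any bounded, nonconstant, weakly convex function, such as MCP or SCAD.
Two machines share the rows, compute without limit, and exchange arbitrary messages.
If $\kappa$ and $\Delta L\epsilon^{-2}/\log^3N$ exceed a constant and $N\ge\cT^5$, they need
$\Omega(\cT/\log N)$ rounds even when they may send on the order of $N^2/(\cT\log N)^4$
bits. Constants depend only on the penalty. Gradient methods match this number of rounds,
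up to logarithms, with one vector per message. Under analogous conditions we obtain the
same bound on the passes of streaming algorithms with nearly quadratic memory, and an
$\Omega(\sqrt{n\kappa}\,\Delta L\epsilon^{-2}/\log N)$ bound on the messages of $n$
machines holding a finite sum.
\end{abstract}

\section{Introduction}

We study bilinearly coupled minimax problems
\begin{equation}\label{eq:problem}
\min_{x\in\R^N}\max_{y}\ f(x,y)\triangleq\sum_{i=1}^N r_\lambda(x_i)
+\ip{Bx-b}{y}-\frac\mu2\|y\|^2,
\qquad r_\lambda(t)\triangleq L\lambda^2r(t/\lambda),
\end{equation}
where $\|B\|\le L$ and $r$ is a fixed nonconvex scalar function. Such a problem is
\emph{nonconvex-strongly-concave (NC-SC)}, with condition number $\kappa\triangleq L/\mu$.
Its primal function
\[
\Phi(x)\triangleq\max_yf(x,y)=\sum_{i=1}^Nr_\lambda(x_i)+\frac1{2\mu}\|Bx-b\|^2
\]
is penalized least squares, which includes SCAD and MCP regression \cite{FL01,Zha10}.
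The task is to find an $\epsilon$-stationary point of $\Phi$, given $x_0$ with
$\Phi(x_0)-\inf\Phi\le\Delta$. We write
\[
S\triangleq\Delta L\epsilon^{-2},\qquad \cT\triangleq\sqrt\kappa\,S,\qquad
\cT_n\triangleq\sqrt{n\kappa}\,S .
\]

For smooth NC-SC problems, Zhang, Yang, Guzm\'an, Kiyavash and He \cite{ZYGKH21} proved
that linear-span algorithms need $\Omega(\cT)$ gradients. For averaged smooth sums of
$n\le\kappa/2$ functions they proved the bound $\Omega(n+\cT_n)$ on component gradients.
Their Catalyst scheme matches the first bound up to logarithms. Like \eqref{eq:problem},
their hard instances combine a separable nonconvex term, a bilinear coupling and an
isotropic quadratic in $y$. Later work removed the span restriction \cite{Wu26,PTJ26}.

All of these bounds restrict how the algorithm learns about $f$. In \eqref{eq:problem},
however, the penalty is known and the matrix is stored somewhere. A machine that holds some
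of the rows can factor them, sketch them, or solve its local nonconvex problem globally.
The cost that remains is the number of communication rounds, or of passes over the data,
and oracle lower bounds do not control it. Indeed, one message is enough if it can carry an
$N\times N$ Gram matrix. Catalyst lies at the other extreme, with $\tilde O(\cT)$ messages
of one vector each.

This leads to the following question: \emph{can unrestricted local computation, together
with messages much longer than a vector but shorter than a matrix, improve on the number of
rounds used by Catalyst?}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Setting & Restriction on the algorithm & Lower bound & Reference\\
\midrule
General & gradient oracle, linear span & $\Omega(\cT)$ queries & \cite{ZYGKH21}\\
General & gradient oracle & $\Omega(\cT)$ queries & \cite{Wu26}\\
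Two machines & $cN^2/(\cT\log N)^4$ bits in total & $\Omega(\cT/\log N)$ rounds
 & Theorem~\ref{thm:main}\\
Streaming & $cN^2/(\cT^5\log^4N)$ bits of memory & $\Omega(\cT/\log N)$ passes
 & Corollary~\ref{cor:stream}\\
\midrule
Finite sum & component gradients, linear span & $\Omega(n+\cT_n)$ queries
 & \cite{ZYGKH21}\\
$n$ machines & $cN^2/(\cT_n\log N)^4$ bits in total & $\Omega(\cT_n/\log N)$ messages
 & Theorem~\ref{thm:fs}\\
\bottomrule
\end{tabular}
\caption{Lower bounds for NC-SC problems. The new bounds hold on the subclass
\eqref{eq:problem} under Assumption~\ref{as:r}. They require $S\ge C\log^3N$, together with
$\kappa\ge C$ and $N\ge\cT^5$ (for $n$ machines, $\kappa\ge Cn$ and $N\ge\cT_n^5$).
The constants $c,C$ depend only on $r$.}
\label{tab:results}
\end{table}

\subsection{Contributions}

We show that in high dimension the possible gain is at most polylogarithmic.
Table~\ref{tab:results} lists the results and their parameter ranges.
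\begin{itemize}
\item Fix any bounded, nonconstant, weakly convex $r$. For a suitable public scale
$\lambda$, two machines that share the rows of $(B,b)$ need $\Omega(\cT/\log N)$ rounds
unless they exchange more than $cN^2/(\cT\log N)^4$ bits. The protocol may be randomized,
and we assume nothing about the form of its messages. For fixed $\delta>0$ and large $\cT$,
this budget exceeds $N^{2-\delta}$ already in dimension $N=\cT^{O(1/\delta)}$. A pass lower
bound for streaming algorithms follows.
\item We extend the finite-sum rate of \cite{ZYGKH21} in the same way. Each activation of a
component may broadcast an arbitrary function of its data in place of a gradient.
\item We check that a standard Catalyst-type method with rounded gradients matches both
message bounds up to logarithmic factors.
\end{itemize}
The hard instance is a vector-valued chain whose links are random rotations. The penalty
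creates a narrow well at each site, and every approximate stationary point must end in the
last well. Neither machine can locate a well alone. With subquadratic communication, they
can locate the wells only by following the chain, one link per message.

\subsection{Related Work}

\paragraph{Lower bounds for NC-SC problems.}
The rate $\Omega(\cT)$ is due to \cite{ZYGKH21} and, for zero-respecting algorithms, to
Li et al.\ \cite{LTZJ21}. Wu et al.\ \cite{Wu26} proved it for all randomized first-order
algorithms. For general averaged smooth finite sums, Zhou \cite{Zho26} and Peng et al.\
\cite{PTJ26} established the rate
$\tilde\Theta(n+\min\{\sqrt n\kappa,n^{3/4}\sqrt\kappa\}S)$. The latter paper allows
arbitrary randomized algorithms with component proximal oracles. The instances of
\cite{Wu26,PTJ26} hide their nonlinear terms along random directions. That device is
unavailable here, because the nonlinear part of \eqref{eq:problem} is public and acts on
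known coordinates. For convex quadratics, randomized matrix--vector lower bounds appear in
\cite{Sim18,BHSW20}.

\paragraph{Communication and memory in optimization.}
Arjevani and Shamir \cite{AS15} and Sun and Hong \cite{SH19} proved multi-round lower bounds
for convex and nonconvex distributed problems, under structural assumptions on the local
updates. Without such assumptions, there are one-round bounds \cite{AS15}, bounds on the bit
complexity of regression \cite{VWW20,GLP24}, and memory lower bounds for regression and
convex optimization \cite{DKS19,SSV19,MSSV22}. In our regime, nearly linear total
communication suffices, and the obstacle is the number of rounds. We are not aware of an
earlier bound that recovers the rate $\sqrt\kappa\,\epsilon^{-2}$ for unrestricted protocols
on penalized least squares. Global minimization with concave penalties is NP-hard
\cite{CGW17}, but this does not constrain computationally unbounded machines.

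\paragraph{Origins of the techniques.}
The chain, with stiff links and a weak spring at one end, follows
\cite{CDHS21,ZYGKH21}. Propagating a planted solution from a seed is the idea of spatial
coupling \cite{KMSSZ12,DJM13}. Alternating the ownership of the links comes from pointer
chasing \cite{NW93}. Hiding a direction by a periodic modulation of a Gaussian is the idea
behind continuous LWE \cite{BRST21}. Our treatment of bounded messages is in the spirit of
extractor-based memory bounds \cite{GRT18}, and it uses the high-moment argument that
removes advice in multi-instance games \cite{CGLQ20}. The lower-bound proofs below do not
rely on theorems from these papers.

\section{Preliminaries}

\paragraph{Notations}
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, logarithms are natural, and
$\ii=\sqrt{-1}$. Integrals over a sphere or a torus use the uniform probability measure.
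The constants $c,C,c_1,C_1,\dots$, and those hidden by $O(\cdot)$ and $\Omega(\cdot)$,
depend only on $r$. Unnumbered constants may change from line to line. The notation
$\tilde O$ also hides logarithms.

\begin{assumption}[Penalty]\label{as:r}
The function $r:\R\to\R$ is bounded and nonconstant, and $r(t)+t^2/2$ is convex.
\end{assumption}

Every bounded, nonconstant, weakly convex function satisfies this after multiplication by a
positive constant. Examples are MCP, SCAD and $t^2/(2+2t^2)$. If $r'$ is $1$-Lipschitz, as
in the last example, then \eqref{eq:problem} is $L$-smooth in the sense of \cite{ZYGKH21}
and belongs to the NC-SC class studied there.

\begin{definition}[Stationarity]
Let $\partial r(t)$ be the convex subdifferential of $r+(\cdot)^2/2$ at $t$, shifted by
$-t$, and let
\[
\partial\Phi(x)=\mu^{-1}B^\top(Bx-b)+L\lambda\prod_{i=1}^N\partial r(x_i/\lambda).
\]
A point $x$ is \emph{$\epsilon$-stationary} if $\dist(0,\partial\Phi(x))\le\epsilon$.
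For smooth $r$ this means $\|\nabla\Phi(x)\|\le\epsilon$.
\end{definition}

We use the Moreau envelope
\[
R(t)\triangleq\min_v\{r(v)+(v-t)^2\},
\]
and denote its unique minimizer by $\prox(t)$. Fix an even Schwartz probability density $w$
with $w(0)>0$ whose Fourier transform is supported in $[-1,1]$. One example is the
normalized square of the Fourier transform of a narrow, even, nonnegative bump. Put
$w_\ell(t)=w(t/\ell)/\ell$. The next lemma is all that we need to know about $r$.

\begin{lemma}[Properties of the penalty]\label{lem:r}
Under Assumption~\ref{as:r}:
\begin{itemize}
\item[(i)] The subgradients of $r$ are uniformly bounded. The function $R$ is bounded and
nonconstant, and $R'(t)=2(t-\prox(t))$ is bounded and $2$-Lipschitz.
\item[(ii)] There are $c_1>0$ and $0<\xi_1<\xi_2$ with the following property. For every
large enough $\ell$ there are $\xi\in[\xi_1,\xi_2]$ and $t_0\in\R$ such that
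$V(t)\triangleq\int R(\tau)e^{\ii\xi\tau}w_\ell(\tau-t)\,d\tau$ satisfies
\[
|V(t_0)|\ge c_1/\ell,\qquad \sup_t|V'(t)|\le2|V(t_0)|/\ell .
\]
\end{itemize}
\end{lemma}

\section{Lower Bounds for Unrestricted Protocols}

\subsection{Framework and Setup}

\paragraph{Function class}
An instance in $\mathcal F$ consists of $\lambda>0$, $x_0\in\R^N$ and $(B,b)$, where
$\|B\|\le L$ and $\Phi(x_0)-\inf\Phi\le\Delta$. The rows of $(B,b)$ are divided between two
machines, Alice and Bob. Everything else, including $r$, $\lambda$ and $x_0$, is public.

In the finite-sum class $\mathcal F_n$, the rows are divided into $n$ blocks $(B_i,b_i)$,
one per machine, and $\|B\|\le L/\sqrt n$. Then $f=\frac1n\sum_if_i$, where machine $i$
holds
\[
f_i(x,y)=\sum_{k=1}^Nr_\lambda(x_k)+n\ip{B_ix-b_i}{y_i}-\frac\mu2\|y\|^2 .
\]
If $r'$ is $1$-Lipschitz, these components are $2L$-averaged smooth in the sense of
\cite{ZYGKH21}.

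\paragraph{Algorithm class}
A deterministic protocol is a finite rooted tree. Each internal node belongs to a machine,
which selects an outgoing edge by an arbitrary measurable function of its input. This
choice is a \emph{message}, and all machines see it. At a leaf, a machine designated in
advance computes the output from its input and the transcript. The protocol
\emph{uses $s$ bits} if it has at most $2^s$ leaves. This includes every protocol whose
self-delimiting messages have total length at most $s$. A randomized protocol is a
distribution over such trees, sampled with public coins. With two machines, consecutive
messages from one machine can be merged, so we also call messages \emph{rounds}.

\paragraph{Complexity measure}
Let $\mathrm{Msg}_\epsilon(\mathcal F,s)$ be the least worst-case number of messages of a
randomized protocol that uses $s$ bits and, on every instance in $\mathcal F$, outputs an
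$\epsilon$-stationary point with probability at least $1/2$. Define
$\mathrm{Msg}_\epsilon(\mathcal F_n,s)$ in the same way.

\subsection{General NC-SC Problems}\label{sec:general}

Throughout this subsection we assume, for a large enough constant $C_0$, that
\begin{equation}\label{eq:range}
\kappa\ge C_0,\qquad S\ge C_0\log^3N,\qquad N\ge\cT^5 .
\end{equation}

\paragraph{Parameters}
Set
\begin{equation}\label{eq:params}
\begin{gathered}
\omega=\sqrt{32\log N},\qquad \gamma=\frac1{1000\,\omega^2},\qquad
\ell=C_1\omega^2,\qquad a=\frac{c_1}\ell,\qquad h=\sqrt{\frac{10a}\kappa},\\
T=\Big\lfloor\frac{c_3\cT}{\log N}\Big\rfloor,\qquad
m=\Big\lfloor\frac N{3T\lceil\omega^7\rceil}\Big\rfloor,\qquad
d=m\lceil\omega^7\rceil,\qquad \eta^2=\frac{c_2a^2d}{h\omega}.
\end{gathered}
\end{equation}
The constants are chosen in the order $c_1,C_1,c_2,c_3,C_0$, with $c_3\le1$. A large $C_0$
makes $N$, $T$ and $\omega$ as large as we wish, and it ensures that
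\begin{equation}\label{eq:easy}
h\le\tfrac12,\qquad \omega^2/h\le T\le N^{1/5},\qquad m\ge N^{3/4},\qquad
3Td\le N,\qquad N\gamma h^2\ge8 .
\end{equation}
Here we used $\omega^2/h=O(\sqrt\kappa\log^{3/2}N)$ and $\kappa\le N^{2/5}$. Take $\xi$,
$t_0$ and $V$ from Lemma~\ref{lem:r}, and put $\varsigma=a/V(t_0)$. Then
$|\varsigma|\le1$.

\paragraph{Hard distribution}
Let $\theta_1=e_1\in\R^m$. Under the \emph{null law} $\QQ$, the following objects are
independent:
\begin{itemize}
\item uniform unit vectors $\theta_2,\dots,\theta_T\in\R^m$ and Haar orthogonal matrices
$O_2,\dots,O_T\in\R^{m\times m}$;
\item standard Gaussian matrices $X_j,X_j'\in\R^{d\times m}$, for $1\le j\le T$;
\item \emph{offsets} $\beta_j,\beta_j'\in\R^d$, for $1\le j\le T$, with independent entries
of density $w_\ell(\cdot-t_0)$.
\end{itemize}
Write $Y_j=(X_j+X_j')/\sqrt2$ and $Y_j'=(X_j-X_j')/\sqrt2$. Let
$M(\theta,\theta')\propto\exp(N^4\ip\theta{\theta'})$ be the symmetric kernel on the unit
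sphere normalized by $\int M(\theta,\theta')\,d\theta'=1$. Define
\[
M_j=M(O_j\theta_{j-1},\theta_j),\qquad
\Lambda_j=\prod_{i=1}^d
\Big[1-\re\big(\varsigma\,e^{\ii\xi\beta_{ji}+\ii\omega(Y_j\theta_j)_i}\big)\Big].
\]
The \emph{planted law} is
\begin{equation}\label{eq:planted}
d\PP=\prod_{j=2}^TM_j\prod_{j=1}^T\Lambda_j\;d\QQ .
\end{equation}
Since $\xi\ell>1$, we have $\E_\QQ e^{\ii\xi\beta_{ji}}=0$. Thus $\Lambda_j\ge0$ has mean
one over $\beta_j$ alone. It follows that $\PP$ is a probability measure. It also follows
that under $\PP$, given all the $\theta_j$, the matrices $Y_j,Y_j'$ are still independent
standard Gaussians.

Alice receives all the $X_j$ and the $O_j$ with $j$ even. Bob receives all the $X_j'$ and
the $O_j$ with $j$ odd. Both receive the offsets. Neither receives
$\theta_2,\dots,\theta_T$.

\paragraph{Hard instance construction}
The variable is $u=(v_j,v_j',z_j)_{j\le T}$, with $v_j,v_j'\in\R^d$ and $z_j\in\R^m$. Put
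$\zeta_j=z_j/\sqrt d$ and define
\begin{equation}\label{eq:Psi}
\begin{aligned}
\Psi(u)={}&\sum_kr(u_k)
+\frac12\sum_{j=1}^T\Big\|v_j+v_j'-\beta_j-\beta_j'-\frac{\sqrt2}\xi X_j\zeta_j\Big\|^2\\
&+\frac12\sum_{j=1}^T\Big\|v_j-v_j'-\beta_j+\beta_j'-\frac{\sqrt2}\xi X_j'\zeta_j\Big\|^2\\
&+\frac{da}2\bigg[\frac1h\|\zeta_1-\omega e_1\|^2
+\frac1{h^2}\sum_{j=2}^T\|\zeta_j-O_j\zeta_{j-1}\|^2
+\gamma\sum_{j=1}^T\|\zeta_j\|^2\bigg].
\end{aligned}
\end{equation}
This has the form $\sum_kr(u_k)+\frac12\|Au-\bar b\|^2$, with at most $N$ columns and $2N$
rows. Each row involves the matrices of at most one machine and is assigned to that machine.
Rows that involve neither go to Alice. The starting point $u^0$ has $v_j=\prox(\beta_j)$,
$v_j'=\prox(\beta_j')$ and $z_j=0$, where $\prox$ acts entrywise.

By the parallelogram law, the two terms containing $X_j$ and $X_j'$ add up to
\begin{equation}\label{eq:para}
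\|v_j-\beta_j-Y_j\zeta_j/\xi\|^2+\|v_j'-\beta_j'-Y_j'\zeta_j/\xi\|^2 .
\end{equation}
Adding the penalties on $v_j,v_j'$ and minimizing over these variables leaves
$da\,F_j(\zeta_j)$, where
\[
F_j(\zeta)\triangleq\frac1{da}\sum_{i=1}^d
\Big[R\big(\beta_{ji}+(Y_j\zeta)_i/\xi\big)+R\big(\beta_{ji}'+(Y_j'\zeta)_i/\xi\big)\Big].
\]
The factor $\Lambda_j$ resonates with the frequency $\xi$ of $R$. As a result, $F_j$ behaves
like the well $-\exp(-\|\zeta-\omega\theta_j\|^2/2)$, whatever the shape of $r$.

\begin{lemma}[Properties of $F_j$]\label{lem:F}
There is an event $\mathcal E$ with $\PP(\mathcal E)\ge0.99$ on which, for every $j$:
\begin{itemize}
\item[(i)] $\|Y_j\|,\|Y_j'\|\le3\sqrt d$, and $\|\theta_j-O_j\theta_{j-1}\|\le1/N$ if
$j\ge2$.
\item[(ii)] For all $\zeta\in\R^m$, with $\delta=\zeta-\omega\theta_j$,
\[
\big\|\nabla F_j(\zeta)-\delta e^{-\|\delta\|^2/2}\big\|
\le\frac\gamma8(\omega+\|\zeta\|).
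\]
\end{itemize}
\end{lemma}

\begin{lemma}[Properties of $\Psi$]\label{lem:Psi}
On $\mathcal E$:
\begin{itemize}
\item[(i)] $\|A\|^2\le\kappa$.
\item[(ii)] $\Psi(u^0)-\inf\Psi\le4daT$.
\item[(iii)] If $\dist(0,\partial\Psi(u))\le\eta$, then
$\|\zeta_T-\omega\theta_T\|\le2$. In particular, $\ip{z_T}{\theta_T}>\|z_T\|/2$.
\end{itemize}
\end{lemma}

Lemmas~\ref{lem:r}--\ref{lem:Psi} are proved in Appendix~\ref{app:instance}. Part (iii)
covers every approximate stationary point, including saddle points and points of large
objective value.

\paragraph{Hiding the end of the chain}
The next lemma takes the place of the zero-chain property. It is proved in
Appendix~\ref{app:hide}.

\begin{lemma}[One link per message]\label{lem:hide}
Let $s_*=\lfloor10^{-6}m^2/(T^2\log N)\rfloor$. Consider a deterministic protocol between
Alice and Bob that uses $s_*$ bits and at most $T-4$ messages. Its tree may depend on the
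offsets. Then its output $\hat z\in\R^m$ satisfies
\[
\PP\big(\ip{\hat z}{\theta_T}>\|\hat z\|/2\big)\le1/50 .
\]
\end{lemma}

Rescaling $\Psi$ gives the main result. The details are in Appendix~\ref{app:thms}.

\begin{theorem}[Lower bound for two machines]\label{thm:main}
Let $r$ satisfy Assumption~\ref{as:r}. There are $c,C>0$, depending only on $r$, such that
the following holds. If $\kappa\ge C$, $S\ge C\log^3N$, $N\ge\cT^5$ and
$s\le cN^2/(\cT\log N)^4$, then
\[
\mathrm{Msg}_\epsilon(\mathcal F,s)\ \ge\
c\,\frac{\sqrt\kappa\,\Delta L\epsilon^{-2}}{\log N}.
\]
\end{theorem}

A \emph{streaming algorithm} reads the rows of $(B,b)$ repeatedly, in a fixed worst-case
order. Its memory is the number of bits it keeps between rows. Computation, public data and
random bits are free.

\begin{corollary}[Lower bound for streaming]\label{cor:stream}
Let $r,\kappa,S,N$ be as in Theorem~\ref{thm:main}. Suppose a streaming algorithm has at
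most $cN^2/(\cT^5\log^4N)$ bits of memory and finds an $\epsilon$-stationary point of every
instance in $\mathcal F$ with probability at least $1/2$. Then it makes
$\Omega(\sqrt\kappa\,\Delta L\epsilon^{-2}/\log N)$ passes in the worst case.
\end{corollary}

\begin{remark}[Tightness of Theorem~\ref{thm:main}]
Section~\ref{sec:upper} shows that $O(\cT\log\cT)$ messages of $\tilde O(N)$ bits suffice,
and so does one message of $\tilde O(N^2)$ bits. This holds whenever the initial residual is
polynomially bounded, as it is for the hard instances. On such instances, the optimal number
of rounds is therefore $\tilde\Theta(\cT)$ for every total budget from $\tilde O(N\cT)$ up
to $cN^2/(\cT\log N)^4$. The exponent $2$ of $N$ in the theorem cannot be raised.
\end{remark}

\subsection{Finite-Sum NC-SC Problems}

\paragraph{Hard instance construction}
As in \cite{ZYGKH21}, we place copies of the general instance on disjoint sets of
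coordinates. Here the copies are drawn independently, and each is shared by a pair of
machines. An approximate stationary point must solve half of the copies, and each pair must
speak many times to solve its own.

\begin{theorem}[Lower bound for $n$ machines]\label{thm:fs}
Let $r$ satisfy Assumption~\ref{as:r}. There are $c,C>0$, depending only on $r$, such that
the following holds. If $n\ge2$, $\kappa\ge Cn$, $S\ge C\log^3N$, $N\ge\cT_n^5$ and
$s\le cN^2/(\cT_n\log N)^4$, then
\[
\mathrm{Msg}_\epsilon(\mathcal F_n,s)\ \ge\
c\,\frac{\sqrt{n\kappa}\,\Delta L\epsilon^{-2}}{\log N}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:thms}.

\begin{remark}[Tightness of Theorem~\ref{thm:fs}]
Proposition~\ref{prop:upper} matches this bound on $\mathcal F_n$ up to logarithms. The
larger rate $n^{3/4}\sqrt\kappa\,S$ of \cite{Zho26,PTJ26} concerns general averaged smooth
sums, whose dual part need not be an isotropic quadratic.
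\end{remark}

\section{Matching Protocols}\label{sec:upper}

The upper bounds use known methods. The outer loop is the inexact proximal point step of
Catalyst \cite{PLDMH18,ZYGKH21}. The maximization over $y$ is explicit in
\eqref{eq:problem}, so each subproblem can be solved by the accelerated proximal gradient
method. We only need to account for rounding, which is done in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
Let Assumption~\ref{as:r} hold. For $\mathcal F$ put $n=2$ and $K=\kappa$, and for
$\mathcal F_n$ put $K=\kappa/n$. Assume that $K\ge1$, that $S\ge2$, and that
$\|Bx_0-b\|^2\le H\mu\Delta$ for a known $H\ge2$.
\begin{itemize}
\item[(i)] A deterministic protocol finds an $\epsilon$-stationary point with
$O(n\sqrt K\,S\log(KS))$ messages, each of $O(N\log(nNKSH))$ bits.
\item[(ii)] With two machines, one message of $O(N^2\log(NKSH))$ bits suffices.
\end{itemize}
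\end{proposition}

The hard instances of Theorems~\ref{thm:main} and~\ref{thm:fs} have $H=O(\log N)$; see
Appendix~\ref{app:thms}.

\section{Conclusion}

In the stated parameter ranges, the two rates identified in \cite{ZYGKH21} hold, up to one
logarithm, for algorithms with direct access to the data. They hold for penalized least
squares with a known penalty, and they persist until the communication is nearly quadratic
in the dimension. We do not know whether the factor $\log N$ can be removed. The proof also
uses bounded penalties, dense blocks and a worst-case order of the rows. Unbounded
penalties, sparse matrices and randomly ordered streams remain open.

\appendix

\section{Properties of the Hard Instance}\label{app:instance}

The proofs use the following standard facts.
\begin{itemize}
\item The unit sphere and the unit ball of $\R^q$ have $t$-nets of size at most
$(1+2/t)^q$.
\item For a uniform unit vector $\theta\in\R^m$ and a fixed unit vector $e$,
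$\Pr(\ip\theta e\ge t)\le e^{-mt^2/2}$ for $t\ge0$.
\item A standard Gaussian $d\times m$ matrix with $d\ge m$ has norm above $3\sqrt d$ with
probability at most $e^{-d/2}$.
\item An average of $d$ independent variables with sub-Gaussian norm $O(1)$ deviates from
its mean by more than $t$ with probability at most $2e^{-cdt^2}$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:r}}

(i) If $g\in\partial r(t)$, weak convexity gives $r(t+g)\ge r(t)+g^2/2$. Hence
$g^2\le2(\sup r-\inf r)$. Clearly $\inf r\le R\le\sup r$.

The function $v\mapsto r(v)+(v-t)^2$ is $1$-strongly convex, and its optimality condition is
$2(t-\prox(t))\in\partial r(\prox(t))$. It follows that $\prox$ is nondecreasing and
$2$-Lipschitz. Thus $R'(t)=2(t-\prox(t))$ is bounded and $2$-Lipschitz. If $R$ were
constant, then $\prox(t)=t$ for all $t$, and $r=R$ would be constant.

(ii) A tempered distribution whose Fourier transform is supported at $0$ is a polynomial.
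Since $R$ is real, bounded and nonconstant, the support of its Fourier transform therefore
meets $(0,\infty)$. So there is a smooth $\chi$, supported in some
$[\xi_1,\xi_2]\subset(0,\infty)$, such that
$\check\chi(\tau)=\int\chi(\xi)e^{\ii\xi\tau}d\xi$ satisfies $\int R\check\chi\ne0$. Write
$V_\xi$ to show the dependence of $V$ on $\xi$. By Fubini's theorem and dominated
convergence,
\[
\ell\int\chi(\xi)V_\xi(0)\,d\xi=\int R(\tau)\check\chi(\tau)w(\tau/\ell)\,d\tau
\ \longrightarrow\ w(0)\int R\check\chi\ne0\qquad(\ell\to\infty).
\]
Hence there is $c_1>0$ such that, for every large $\ell$, some $\xi\in[\xi_1,\xi_2]$ has
$\sup|V_\xi|\ge2c_1/\ell$. Choose $t_0$ with $|V_\xi(t_0)|\ge\frac12\sup|V_\xi|$. The
function $V_\xi$ is bounded, and its Fourier transform is supported in $[-1/\ell,1/\ell]$.
Bernstein's inequality for band-limited functions gives
$\sup|V_\xi'|\le\sup|V_\xi|/\ell$.\qed

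\subsection{Proof of Lemma~\ref{lem:F}}

(i) The norm bounds fail with probability at most $2Te^{-d/2}$. Given $\theta_{j-1}$ and
$O_j$, the density of $\theta_j$ is proportional to
$\exp(-N^4\|\theta_j-O_j\theta_{j-1}\|^2/2)$. By the net bound, a cap of radius $1/(2N)$ has
measure at least $(6N)^{-m}$. Therefore
\[
\PP(\|\theta_j-O_j\theta_{j-1}\|>1/N)\le(6N)^me^{-3N^2/8}=o(1/T).
\]

(ii) Condition on $\theta_j$. The $d$ summands of $F_j$ are then independent and identically
distributed.

\emph{The mean.} Put $\bar R=R*w_\ell$ and $U(t)=V(t_0+t)/V(t_0)$. Then
$|\bar R''|\le C/\ell^2$, $U(0)=1$ and $|U'|\le2/\ell$. For an offset $\beta$ with the null
law,
\[
\varsigma\,\E\big[R(\beta+t)e^{\ii\xi\beta}\big]=a\,e^{-\ii\xi t}U(t).
\]
The modulation does not affect the mean of the term containing $\beta'$, because
$\E e^{\ii\xi\beta}=0$. With $Z\sim\mathcal N(0,I_m)$ and $\delta=\zeta-\omega\theta_j$, we
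obtain
\[
\E F_j(\zeta)=\frac2a\,\E\bar R\big(t_0+\ip Z\zeta/\xi\big)
-\re\E\Big[e^{-\ii\ip Z\delta}\,U\big(\ip Z\zeta/\xi\big)\Big].
\]
We differentiate under the expectation and use
$\|\E[k(Z)Z]\|\le(\E|k(Z)|^2)^{1/2}$. The first term has gradient
\[
\frac2{a\xi}\,\E\Big[\big(\bar R'(t_0+\ip Z\zeta/\xi)-\bar R'(t_0)\big)Z\Big],
\]
whose norm is at most $C\|\zeta\|/(a\ell^2)\le C\|\zeta\|/\ell$. The second term has
gradient $\re\E[e^{-\ii\ip Z\delta}(\ii U-U'/\xi)Z]$. Replacing $U$ by $1$ and $U'$ by $0$
changes this by at most $2(\|\zeta\|+1)/(\xi\ell)$, and turns it into
$\E[\sin(\ip Z\delta)Z]=\delta e^{-\|\delta\|^2/2}$. These constants do not depend on
$C_1$. So for $C_1$ large enough,
\begin{equation}\label{eq:bias}
\big\|\E\nabla F_j(\zeta)-\delta e^{-\|\delta\|^2/2}\big\|
\le\frac{C(1+\|\zeta\|)}\ell\le\frac\gamma{16}(\omega+\|\zeta\|).
\end{equation}

\emph{Uniformity.} On the event in (i), $\nabla F_j$ is bounded by $C/a$ and is
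$(C/a)$-Lipschitz. The map $\delta\mapsto\delta e^{-\|\delta\|^2/2}$ is bounded by $1$ and
is $1$-Lipschitz. Hence (ii) holds automatically outside a ball of radius
$O(1/(a\gamma))=O(\omega^4)$.

Take a $(ca\gamma)$-net of that ball. It has at most $(C\omega^8)^m$ points. Fix a net point
$\zeta$ and a unit vector $e$. Then $a\ip{\nabla F_j(\zeta)}e$ is an average of $d$
independent variables. The $i$-th is bounded by $C(|(Y_je)_i|+|(Y_j'e)_i|)$, so it has
sub-Gaussian norm $O(1)$. A deviation from the mean larger than $a\gamma\omega/64$ thus has
probability at most
\[
2\exp(-cd\omega^{-6})\le2\exp(-cm\omega).
\]
Take a union bound over $j$, over the net points, and over $e$ in a $\frac12$-net of the
sphere. Except with probability $2T(C\omega^8)^me^{-cm\omega}=o(1)$, we get
$\|\nabla F_j-\E\nabla F_j\|\le\gamma\omega/32$ at every net point. For $c$ small, moving
from the nearest net point to an arbitrary point of the ball costs at most another
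$\gamma\omega/32$. Together with \eqref{eq:bias}, this proves (ii).\qed

\subsection{Proof of Lemma~\ref{lem:Psi}}

(i) By \eqref{eq:Psi}, \eqref{eq:para} and Lemma~\ref{lem:F}(i),
\[
\|A\|^2\le C+a\,(1/h+4/h^2+\gamma)\le C+\kappa/2\le\kappa .
\]

(ii) Integrating Lemma~\ref{lem:F}(ii) along the segment from $0$ to $\zeta$ gives
\[
F_j(\zeta)-F_j(0)+\frac\gamma2\|\zeta\|^2
\ge-1-\frac\gamma8\Big(\omega\|\zeta\|+\frac{\|\zeta\|^2}2\Big)+\frac\gamma2\|\zeta\|^2
\ge-2 .
\]
At $u^0$, the variables $v_j,v_j'$ are optimal for $\zeta_j=0$. The penalty on $z_j$ varies
by at most $m(\sup r-\inf r)\le da$. Therefore
$\Psi(u^0)-\inf\Psi\le da\,(3T+\omega^2/(2h))$, which is at most $4daT$ by
\eqref{eq:easy}.

(iii) Let $g\in\partial\Psi(u)$ with $\|g\|\le\eta$, and let $g_j$ be its block at site $j$.

\emph{Step 1: eliminating $v_j$ and $v_j'$.} Put $t_j=\beta_j+Y_j\zeta_j/\xi$. The function
$\Psi$ is $1$-strongly convex in $v_j$, so $\|v_j-\prox(t_j)\|\le\|g_j\|$. Hence
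$2(t_j-v_j)$ is within $2\|g_j\|$ of $R'(t_j)$. The same holds for $v_j'$. Substitute this
into the $z_j$-block of $g$ and divide by $a\sqrt d$. The subgradient of the penalty on
$z_j$ contributes $O(\sqrt m/(a\sqrt d))=O(\omega^{-3/2})$, which is at most
$\gamma\omega/4$. We obtain
\begin{equation}\label{eq:site}
\Big\|\frac{\zeta_j-O_j\zeta_{j-1}}{h^2}+\frac{\zeta_j-O_{j+1}^\top\zeta_{j+1}}{h^2}
+\gamma\zeta_j+\nabla F_j(\zeta_j)\Big\|\le\varepsilon_j+\frac{\gamma\omega}4,
\qquad\varepsilon_j\triangleq\frac{C\|g_j\|}{a\sqrt d}.
\end{equation}
For $j=1$, the first fraction is replaced by $(\zeta_1-\omega e_1)/h$. For $j=T$, the second
fraction is absent.

\emph{Step 2: a scalar inequality.} Put $\delta_j=\zeta_j-\omega\theta_j$ and
$\rho_j=\|\delta_j\|$. Define the slopes
\[
p_0=\rho_1,\qquad p_j=(\rho_{j+1}-\rho_j)/h\quad(1\le j<T),\qquad p_T=0 .
\]
Take the inner product of the vector in \eqref{eq:site} with $\delta_j/\rho_j$, or with any
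unit vector if $\rho_j=0$.
\begin{itemize}
\item In the link terms, replacing each $\zeta$ by $\delta$ costs at most
$2\omega/(Nh^2)\le\gamma\omega/4$. By the Cauchy--Schwarz inequality, the two fractions
therefore contribute at least $(p_{j-1}-p_j)/h-\gamma\omega/4$.
\item The term $\gamma\zeta_j$ contributes at least $\gamma(\rho_j-\omega)$.
\item The term $\nabla F_j(\zeta_j)$ contributes at least
$\rho_je^{-\rho_j^2/2}-\gamma(2\omega+\rho_j)/8$.
\end{itemize}
Using also $\varepsilon_j\le\gamma\omega/4+\varepsilon_j^2/(\gamma\omega)$, we get for
$1\le j\le T$
\begin{equation}\label{eq:scalar}
p_j-p_{j-1}\ge h\,\phi(\rho_j)-\iota_j,\qquad
\phi(\rho)\triangleq\rho e^{-\rho^2/2}+\gamma\Big(\frac\rho2-2\omega\Big),\qquad
\iota_j\triangleq\frac{h\varepsilon_j^2}{\gamma\omega}.
\end{equation}
By the definition of $\eta$, $\sum_j\iota_j\le Cc_2/(\gamma\omega^2)=1000\,Cc_2$. Choose
$c_2$ so that this is at most $1/12$. Note that $\phi\ge1/5$ on $[1,2]$, that
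$\phi\ge-2\gamma\omega$ on $[0,\infty)$, and that $\phi\ge0$ on $[4\omega,\infty)$.

\emph{Step 3: leaving the well creates a slope.} Suppose that $\rho_T>2$. We claim that
$p_q\ge1/3$ for some $q<T$. If $\rho_1>1$, take $q=0$. Otherwise let $k$ be the first index
with $\rho_k>2$, and let $i<k$ be the last index before it with $\rho_i\le1$. Then $p_i>0$,
and $\rho_l\in(1,2]$ for $i<l<k$. If $p_i,\dots,p_{k-1}$ were all below $1/3$, we would have
$(k-i)h>3$. Summing \eqref{eq:scalar} would then give
\[
p_{k-1}>\frac{(k-i-1)h}5-\frac1{12}>\frac12-\frac1{12}>\frac13,
\]
a contradiction. This proves the claim.

\emph{Step 4: the slope cannot be lost.} We show by induction that $p_j\ge1/6$ for
$q\le j\le T$. Suppose that this holds up to $j-1$. Then $\rho_{q+1},\dots,\rho_j$ increase
by at least $h/6$ per step, so at most $24\omega/h+1$ of them lie below $4\omega$. By
\eqref{eq:scalar},
\[
p_j\ge\frac13-2\gamma\omega(24\omega+h)-\frac1{12}\ge\frac14-50\gamma\omega^2=\frac15 .
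\]
At $j=T$ this contradicts $p_T=0$. Hence $\rho_T\le2$. Finally,
$\ip{\zeta_T}{\theta_T}\ge\omega-2>(\omega+2)/2\ge\|\zeta_T\|/2$.\qed

\section{Proof of the Communication Bound}\label{app:hide}

In this appendix $s=s_*$. By \eqref{eq:easy} we have $s\ge m$. Put
\[
J=13\sqrt{s\log N},\qquad D=\log4+\frac{2s}{\lfloor m/100\rfloor},\qquad
k=\frac m{32T}.
\]
Then $J\le0.013\,m/T$ and $D\le300s/m\le0.0003\,m/T$. Consequently,
\begin{equation}\label{eq:k}
J+D+\log(200T)\le k .
\end{equation}
We first prove two lemmas about a single machine. They limit what a transcript can reveal
about the product of a matrix with a vector that the machine does not know.

\subsection{Rotations}

\begin{lemma}\label{lem:rot}
Let the random orthogonal matrix $O$ have density at most $e^{2s}$ with respect to Haar
measure. Put $\alpha(\theta)=\max_{\theta'}\E M(O\theta,\theta')$. Then
$\int\alpha(\theta)\,d\theta\le e^J$.
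\end{lemma}

\begin{proof}
Let $\varphi(\theta)$ be a measurable maximizer, and let
$q=\lceil\sqrt{s/\log N}\,\rceil\le m$. For $q$-tuples $\Theta=(\theta^l)$ and
$\Theta'=(\theta'^l)$ of unit vectors, define
\[
\mathcal K(\Theta,\Theta')=\E_{\rm Haar}\prod_{l=1}^qM(O\theta^l,\theta'^l).
\]
By Jensen's inequality and the density bound,
\[
\Big(\int\alpha\Big)^q
\le e^{2s}\,\E_{\rm Haar}\Big(\int M(O\theta,\varphi(\theta))\,d\theta\Big)^q
\le e^{2s}\int\max_{\Theta'}\mathcal K(\Theta,\Theta')\,d\Theta .
\]
The kernel $\mathcal K$ is unchanged by a common rotation of $\Theta'$. So the maximum may
be restricted to tuples in the unit sphere of a fixed $q$-dimensional subspace. Let
$\mathcal N$ be an $N^{-4}$-net of that sphere, with $|\mathcal N|\le(3N^4)^q$. Moving each
$\theta'^l$ to the net changes each factor $M$ by a factor of at most $e$. Hence
\[
\max_{\Theta'}\mathcal K(\Theta,\Theta')
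\le e^q\sum_{\Theta'\in\mathcal N^q}\mathcal K(\Theta,\Theta').
\]
Each summand integrates to $1$ over $\Theta$. Taking $q$-th roots gives
$\log\int\alpha\le2s/q+1+q\log(3N^4)\le J$.
\end{proof}

\subsection{Phases}

Let $\mathbf X=(X_j)_{j\in I}$ be a family of $d\times m$ matrices with $|I|\le T$, and let
$\theta=(\theta_j)_{j\in I}$ be unit vectors. Their \emph{phases} are the point
\[
\mathrm{ph}_\theta(\mathbf X)=\Big(\frac\omega{\sqrt2}X_j\theta_j\bmod2\pi\Big)_{j\in I}
\]
of a torus of dimension at most $N$.

A Gaussian with variance at least $\omega^2/8=4\log N$, reduced modulo $2\pi$, has density
at most $1+2\sum_{l\ge1}N^{-2l^2}\le1+4/N^2$, by its Fourier series. Therefore
\begin{equation}\label{eq:wrap}
\text{at most $N$ independent such variables have joint density at most $2$.}
\end{equation}

\begin{lemma}\label{lem:phase}
Let $\mathbf X$ have density at most $e^{2s}$ with respect to the standard Gaussian law. For
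fixed $\theta$, let $\psi_\theta$ be the density of $\mathrm{ph}_\theta(\mathbf X)$. If
$\theta$ is independent of $\mathbf X$ and each $\theta_j$ is marginally uniform, then
\[
\Pr\big(\psi_\theta(\mathrm{ph}_\theta(\mathbf X))>e^D\big)\le Te^{D-m/16}.
\]
\end{lemma}

\begin{proof}
Call this probability $P_0$, and let $\mathcal H_\theta=\{\psi_\theta>e^D\}$. The uniform
measure of this set satisfies $\E_\theta|\mathcal H_\theta|\le e^{-D}P_0$. Put
$q=\lfloor m/100\rfloor$ and
$p(\mathbf X)=\Pr_\theta(\mathrm{ph}_\theta(\mathbf X)\in\mathcal H_\theta)$. Jensen's
inequality and the density bound give
\[
P_0^q\le e^{2s}\,\E_{\rm Gauss}\,p(\mathbf X)^q .
\]
Take a standard Gaussian $\mathbf X$ and independent copies $\theta^1,\dots,\theta^q$ of
$\theta$. The last expectation is the probability that
$\mathrm{ph}_{\theta^l}(\mathbf X)\in\mathcal H_{\theta^l}$ for every $l$.

Fix $l$, and condition on the vectors $\theta_j^{l'}$ and $X_j\theta_j^{l'}$ for all $j$ and
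all $l'<l$. Call $\theta^l$ \emph{fresh} if, for every $j$, the vector $\theta_j^l$ is at
distance at least $1/2$ from the span of $\theta_j^1,\dots,\theta_j^{l-1}$. If this fails at
$j$, then $\theta_j^l$ has inner product above $\sqrt3/4$ with some point of a
$\frac12$-net of the unit sphere of that span. So $\theta^l$ fails to be fresh with
probability at most
\[
T\,5^qe^{-3m/32}\le Te^{-m/16}.
\]
If $\theta^l$ is fresh, the entries of the vectors $\omega X_j\theta_j^l/\sqrt2$ are
conditionally independent Gaussians with variance at least $\omega^2/8$. By
\eqref{eq:wrap}, the phases then fall in $\mathcal H_{\theta^l}$ with probability at most
$2|\mathcal H_{\theta^l}|$.

Multiplying these conditional bounds over $l$ and taking $q$-th roots gives
\[
P_0\le e^{2s/q}\big(Te^{-m/16}+2e^{-D}P_0\big)=\tfrac14Te^{D-m/16}+\tfrac12P_0 ,
\]
which implies the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hide}}

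\paragraph{Schedule.}
Insert empty messages so that the machines alternate and message $1$ is an empty message from
Alice. Message $t$ is then sent by the owner of $O_{t+1}$, whom we call the \emph{speaker}
at step $t$. The other machine is the \emph{listener}. All nonempty messages are sent by
step $T-2$. Pad the protocol to length $t_*\in\{T-2,T-1\}$, chosen so that the listener at
step $t_*$ produces the output.

Let $\Pi_t$ be the first $t$ messages. For fixed offsets, it takes at most $2^s$ values.
Define the \emph{view}
\[
\mathcal V_t=(\theta_1,\dots,\theta_T,\ \text{the input of the listener at step $t$},\ \Pi_t).
\]
The speaker at step $t$ is the listener at step $t-1$. Hence $\mathcal V_{t-1}$ determines
both that machine's input and $\Pi_t$.

\paragraph{Hybrid laws.}
For $1\le t<T$, cut link $t+1$ and remove the wells beyond it:
\[
d\HH_t=\prod_{j\ne t+1}M_j\prod_{j\le t}\Lambda_j\;d\QQ,
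\qquad\text{so that}\qquad
d\PP=M_{t+1}\prod_{j>t}\Lambda_j\;d\HH_t .
\]
Each $\HH_t$ is a probability measure with the following two properties.
\begin{itemize}
\item[(H1)] The inputs with index $j>t$ have their null law and are independent of the
remaining inputs.
\item[(H2)] Given all the inputs, $(\theta_{t+1},\dots,\theta_T)$ is a Markov chain whose
law depends only on the rotations, and each of its terms is uniform.
\end{itemize}
For (H1), integrate out $\theta_T,\dots,\theta_{t+1}$ in that order. For (H2), note that
$\theta_{t+1}$ is uniform and that each kernel $M(O_j\,\cdot,\cdot)$ preserves the uniform
measure.

\paragraph{Good events.}
Split the input of the speaker at step $t$ into three parts. Let $O=O_{t+1}$, let
$\mathbf X$ be its Gaussian matrices with index $j>t$, and let $W$ be everything else,
including all offsets.

By the rectangle property of protocols, $\Pi_t=\pi$ holds exactly when
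$(W,O,\mathbf X)$ lies in a set $\mathcal A_\pi$ and the listener's input lies in a set
$\mathcal B_\pi$. Let $\QQ_{\pi,W}$ be the null law of $(O,\mathbf X)$ conditioned on the
section of $\mathcal A_\pi$ at $W$. Sections of measure zero occur with probability zero and
can be ignored. With $\pi=\Pi_t$, define two functions:
\begin{itemize}
\item $\alpha$ is the function of Lemma~\ref{lem:rot} for the law of $O$ under
$\QQ_{\pi,W}$;
\item $\psi_\theta$ is the density of Lemma~\ref{lem:phase} for the law of $\mathbf X$ given
$O$ under $\QQ_{\pi,W}$, where $\theta=(\theta_j)_{j>t}$.
\end{itemize}
Set
\[
G_t=\{\alpha(\theta_t)\le e^{tk-D}\}\cap\{\psi_\theta(\mathrm{ph}_\theta(\mathbf X))\le e^D\}.
\]
For $t\ge2$, the event $G_t$ is determined by $\mathcal V_{t-1}$. For $t=1$ the transcript
is empty, so $\alpha\equiv1$, and $\psi_\theta\le2$ by \eqref{eq:wrap}. Thus $G_1$ holds
almost surely.

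\paragraph{Step 1: domination on the good event.}
We claim that
\begin{equation}\label{eq:dom}
\PP(E\cap G_t)\le e^{tk}\,\HH_t(E)
\qquad\text{for every event $E$ determined by $\mathcal V_t$.}
\end{equation}
The density of $\HH_t$ involves neither $O$ nor $\mathbf X$. So under $\HH_t$, given
$(\mathcal V_t,W)$, the pair $(O,\mathbf X)$ has law $\QQ_{\pi,W}$.

Condition also on $O$. Then $\prod_{j>t}\Lambda_j$ is a nonnegative function of
$\mathrm{ph}_\theta(\mathbf X)$, and its mean under the uniform measure on the torus is one.
Its conditional expectation restricted to $\{\psi_\theta\le e^D\}$ is therefore at most
$e^D$. Next, the average of $M_{t+1}=M(O\theta_t,\theta_{t+1})$ over $O$ is at most
$\alpha(\theta_t)$, a quantity determined by $(\mathcal V_t,W)$. Hence
\[
\E_{\HH_t}\Big[\mathbf 1_{G_t}M_{t+1}\prod_{j>t}\Lambda_j\ \Big|\ \mathcal V_t,W\Big]
\le e^{tk-D}e^D=e^{tk},
\]
which proves \eqref{eq:dom}.

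\paragraph{Step 2: the good event is likely under the previous hybrid.}
Let $t\ge2$ and work under $\HH_{t-1}$. By (H1), $(O,\mathbf X)$ has its null law and is
independent of the other inputs. Summing over transcripts shows that the section of
$\mathcal A_{\Pi_t}$ at $W$ has null measure below $e^{-2s}$ with probability at most
$2^se^{-2s}\le e^{-s}$. The same bound holds for the section at $(W,O)$.

If the first section has measure at least $e^{-2s}$, then Lemma~\ref{lem:rot} applies to
$\alpha$. By (H2), $\theta_t$ is uniform and independent of the inputs. Markov's inequality
bounds the probability of $\alpha(\theta_t)>e^{tk-D}$ in this case by $e^{J+D-tk}$.

Now condition on $\Pi_t$ and on all inputs other than $\mathbf X$. Then $\mathbf X$ is a
standard Gaussian conditioned on the second section. By (H2), $(\theta_j)_{j>t}$ is
conditionally independent of $\mathbf X$ and has uniform marginals. So
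Lemma~\ref{lem:phase} applies whenever that section has measure at least $e^{-2s}$.
Altogether,
\begin{equation}\label{eq:bad}
\HH_{t-1}(G_t^c)\le2e^{-s}+e^{J+D-tk}+Te^{D-m/16}.
\end{equation}

\paragraph{Step 3: induction.}
Apply \eqref{eq:dom} at step $t-1$ with $E=G_t^c$. Using \eqref{eq:bad}, \eqref{eq:k},
$s\ge m$ and $Tk=m/32$, we get
\[
\PP(G_t^c)\le\PP(G_{t-1}^c)+e^{(t-1)k}\,\HH_{t-1}(G_t^c)
\le\PP(G_{t-1}^c)+\frac1{200T}+(T+2)e^{-m/32}.
\]
Thus $\PP(G_{t_*}^c)\le1/100$.

The event $E=\{\ip{\hat z}{\theta_T}>\|\hat z\|/2\}$ is determined by $\mathcal V_{t_*}$.
Since $t_*<T$, property (H2) shows that under $\HH_{t_*}$ the vector $\theta_T$ is uniform
and independent of $\hat z$. So $\HH_{t_*}(E)\le e^{-m/8}$. A last use of \eqref{eq:dom}
gives
\[
\PP(E)\le\frac1{100}+e^{m/32-m/8}\le\frac1{50}.
\]
This proves Lemma~\ref{lem:hide}.\qed

\section{Proofs of the Lower Bounds}\label{app:thms}

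\subsection{Proof of Theorem~\ref{thm:main}}

Set
\begin{equation}\label{eq:scale}
\lambda=\frac\epsilon{L\eta},\qquad B=\sqrt{L\mu}\,A,\qquad
b=\lambda\sqrt{L\mu}\,\bar b,\qquad x_0=\lambda u^0 .
\end{equation}
Then $\Phi(x)=L\lambda^2\Psi(x/\lambda)$. So $x$ is $\epsilon$-stationary for $\Phi$ exactly
when $x/\lambda$ is $\eta$-stationary for $\Psi$. On $\mathcal E$, Lemma~\ref{lem:Psi} gives
$\|B\|\le L$ and
\begin{equation}\label{eq:gap}
\frac{\Phi(x_0)-\inf\Phi}\Delta\le\frac{4daT}{S\eta^2}=\frac{4Th\omega}{c_2aS}
=O\Big(\frac{T\log N}{\cT}\Big).
\end{equation}
Choose $c_3$ so that $4daT/(S\eta^2)\le1/2$.

To reach dimension $N$, add coordinates with zero columns in $B$. Start them where $r$ is so
close to its infimum that they add at most $\Delta/2$ to the gap. Added coordinates cannot
reduce $\dist(0,\partial\Phi)$. Thus, on $\mathcal E$, the instance belongs to
$\mathcal F$. Each machine can compute its own rows and $x_0$ from the input it receives in
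Section~\ref{sec:general}.

By \eqref{eq:params},
\[
s_*=\Omega\Big(\frac{N^2}{T^4\omega^{14}\log N}\Big)
=\Omega\Big(\frac{N^2}{(\cT\log N)^4}\Big).
\]
Suppose that a protocol with $s\le s_*$ bits and at most $T-4$ messages succeeds on
$\mathcal F$ with probability at least $1/2$. Extend it arbitrarily, within the same trees,
to all other inputs. Let $\hat z$ be the $z_T$-block of its output. By
Lemma~\ref{lem:Psi}(iii), $\ip{\hat z}{\theta_T}>\|\hat z\|/2$ with probability at least
$0.99/2$ over $\PP$ and the coins. Fixing the best coins contradicts Lemma~\ref{lem:hide}.
Hence $\mathrm{Msg}_\epsilon(\mathcal F,s)>T-4=\Omega(\cT/\log N)$.\qed

\medskip
We also record the initial residual. Since $|t-\prox(t)|=O(1)$, we have
$\|Au^0-\bar b\|^2=O(dT)$. By the choice of $c_3$,
\[
\frac{\|Bx_0-b\|^2}{\mu\Delta}=\frac{\|Au^0-\bar b\|^2}{S\eta^2}=O(1/a)=O(\log N).
\]
Summing over copies gives the same bound for the finite-sum instance below.

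\subsection{Proof of Corollary~\ref{cor:stream}}

Put Alice's rows before Bob's in the stream. The machines simulate $p$ passes with $2p-1$
messages, each containing the memory state. If $p\le\cT/2$, this uses at most
$cN^2/(\cT\log N)^4$ bits, and Theorem~\ref{thm:main} gives $2p\ge c\cT/\log N$. If
$p>\cT/2$, there is nothing to prove.\qed

\subsection{Proof of Theorem~\ref{thm:fs}}

Let $n'=\lfloor n/2\rfloor$. Apply the construction above with $L$ unchanged and
\[
\mu'=n\mu,\qquad\Delta'=\Delta/n',\qquad\epsilon'=\epsilon\sqrt{2/n'},\qquad
N'=\lfloor N/n'\rfloor\ge N/n .
\]
Then $\kappa'=\kappa/n$, $S'=S/2$ and $\cT'=\cT_n/(2n)$. So \eqref{eq:range} holds for the
primed parameters once $C$ is large enough. The chain length and the bit budget satisfy
\[
T'=\Omega\Big(\frac{\cT_n}{n\log N}\Big),\qquad
s_*'=\Omega\Big(\frac{N^2}{(\cT_n\log N)^4}\Big).
\]
In particular, $s\le s_*'$ for small $c$.

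Draw $n'$ independent, unpadded instances from $\PP(\cdot\mid\mathcal E)$. Place them on
disjoint coordinates, and give the $i$-th to machines $2i-1$ and $2i$. Divide every row of
the matrices and right-hand sides by $\sqrt n$. This turns the dual parameter $\mu'$ into
$\mu$ without changing the primal functions. The full matrix is block diagonal with
$\|B\|\le L/\sqrt n$, and the total gap is at most $\Delta/2$. After padding to dimension
$N$ as before, the instance lies in $\mathcal F_n$.

Suppose that a protocol uses $s$ bits and at most $n'(T'-4)/4$ messages, and that it
succeeds with probability at least $1/2$. Call copy $i$ \emph{cheaply solved} if its two
machines send at most $T'-4$ messages and the corresponding block of the output is
$\epsilon'$-stationary. On success, at least $n'/2$ blocks are $\epsilon'$-stationary. At
most $n'/4$ pairs send more than $T'-4$ messages. Hence the expected number of cheaply
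solved copies is at least $n'/8$.

Now fix $i$, the coins, and all the other copies. The other machines depend on copy $i$ only
through the transcript and the public offsets. The two machines of copy $i$ can therefore
simulate them without communication, and stop after $T'-4$ messages of their own. For each
value of the offsets, the resulting two-party tree has at most $2^s$ leaves. By
Lemmas~\ref{lem:Psi}(iii) and~\ref{lem:hide}, copy $i$ is cheaply solved with probability at
most $(1/50)/0.99<1/40$. The expected number of cheaply solved copies is thus below $n'/40$,
a contradiction. Therefore
\[
\mathrm{Msg}_\epsilon(\mathcal F_n,s)>n'(T'-4)/4=\Omega(\cT_n/\log N),
\]
as claimed.\qed

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Given an instance, put $\eta=\epsilon/(L\lambda)$ and define $A$, $\bar b$ and $u^0$ by
\eqref{eq:scale}. We need an $\eta$-stationary point of
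$\Psi(u)=\sum_kr(u_k)+\frac12\|Au-\bar b\|^2$, where
\[
\|A\|^2\le K,\qquad\Psi(u^0)-\inf\Psi\le S\eta^2,\qquad\|Au^0-\bar b\|^2\le HS\eta^2 .
\]

We use \cite[Proposition~4]{SLB11}, specialized to exact proximal steps. Let $P=P_1+P_2$,
where $P_1$ is $1$-strongly convex and $(K+1)$-smooth and $P_2$ is convex. Run the
accelerated proximal gradient method from $\bar u$, with gradient errors of norm at most
$\sigma$. Then its iterates satisfy
\begin{equation}\label{eq:apg}
\sqrt{P(u^l)-\min P}\le\Big(1-\frac1{\sqrt{K+1}}\Big)^{l/2}
\sqrt{2\big(P(\bar u)-\min P\big)}+O(\sqrt K\,\sigma).
\end{equation}

\paragraph{Inner loop.}
Let $\bar u$ be a center with $\Psi(\bar u)\le\Psi(u^0)$. Take
$P=\Psi+\|\cdot-\bar u\|^2$ and $P_1=\frac12\|A\cdot-\bar b\|^2+\frac12\|\cdot-\bar u\|^2$.
Then $P_2$ is convex and public, and $P(\bar u)-\min P\le S\eta^2$. Let
$\sigma=c\eta/K^{3/2}$. By \eqref{eq:apg}, after $l=O(\sqrt K\log(KS))$ steps the point
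$u^l$ is within $O(\sqrt K\sigma)$ of the minimizer of $P$.

Take one more proximal gradient step from $u^l$, with step size $1/(K+1)$ and approximate
gradient $\tilde g$. By nonexpansiveness, the result $u^+$ is also within
$O(\sqrt K\sigma)$ of the minimizer. The vector
\[
\nabla P_1(u^+)-\tilde g+(K+1)(u^l-u^+)\in\partial P(u^+)
\]
therefore has norm $O(K^{3/2}\sigma)$, which is at most $\eta/8$ for small $c$.

\paragraph{Outer loop.}
If $\|u^+-\bar u\|\le\eta/4$, then $u^+$ is $\eta$-stationary for $\Psi$, and we stop.
Otherwise, convexity of $P$ gives
\[
\Psi(\bar u)\ge\Psi(u^+)+\|u^+-\bar u\|^2-\frac\eta8\|u^+-\bar u\|
\ge\Psi(u^+)+\frac{\eta^2}{32},
\]
and $u^+$ becomes the next center. There are at most $32S+1$ outer steps. By
\eqref{eq:apg}, all query points lie within $O(S^{3/2}\eta)$ of $u^0$.

\paragraph{Total complexity.}
Let $(A_i,\bar b_i)$ be the rows of machine $i$. For (i), at each query point $u$ this
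machine broadcasts $A_i^\top(A_iu-\bar b_i)$, rounded to a grid of width
$\sigma/(n\sqrt N)$. All machines then compute the same next iterate. Each vector has norm
$O((\sqrt{KHS}+KS^{3/2})\eta)$, so it takes $O(N\log(nNKSH))$ bits.

For (ii), Alice sends $A_1^\top A_1$ and $A_1^\top(A_1u^0-\bar b_1)$ with $O(\log(NKSH))$
bits per entry. This determines her gradient to within $\sigma$ on the ball that contains
all query points. Bob then runs the method alone.\qed

\end{document}
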